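# Semivariance with Infinitely Many Securities

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Markowitz and Zhou (2006) proved that mean–semivariance efficient portfolios always exist among finitely many securities. We study a single-period market with a riskless security and countably many independent blocks of risky securities, whose square-integrable returns have arbitrary distributions. We first prove that the semivariance of an independent sum is at least one half of the sum of the semivariances, and that one half is optimal. Next we express the squared slope of the efficient frontier through single-block quantities, up to a best possible universal factor lying between $2$ and $e$. We then show that efficient portfolios can fail to exist even when the slope is finite, because part of the expected return escapes into ever rarer lotteries. A family of single-security distributions excludes this failure, for all expected returns giving a finite slope, *if and only if* it satisfies an explicit tail condition. We also treat the below-target model and convex downside risks of at least quadratic growth.

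KEY WORDS: semivariance, diversification, arbitrage pricing theory, third-degree stochastic dominance, below-mean, below-target, downside risk

# 1 Introduction

The mean–variance theory of large markets rests on the fact that variances of independent risks add. Squared Sharpe ratios then add as well, which gives the pricing bound of Ross (1976), and efficient portfolios exist whenever the sum is finite (Chamberlain and Rothschild 1983). The semivariance of Markowitz (1959) has no such addition rule, and its existence theory consists of two opposite results. Jin, Markowitz and Zhou (2006) showed that below-mean efficient portfolios always exist in one period with finitely many securities. Jin, Yan and Zhou (2005) showed that, apart from a trivial case, they never exist in their continuous-time market. Later work on finite markets includes Herdegen and Khan (2022), for coherent risk measures, and Cesarone, Corradini and Giunta (2026), who characterize when semideviations add exactly. With infinitely many securities, Rásonyi (2017) and Carassus and Rásonyi (2020) obtained optimal portfolios for expected utility under uniform moment or tail conditions on standardized returns. Such conditions keep semivariance comparable to variance, so they leave out the markets in which the two measures differ most.

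The present paper develops the theory without these conditions. The market has a riskless security, no trading constraints, and independent blocks of securities with finite variances. This covers the strict factor model with traded factors. There are three main results.

1. *A law of diversification* (Theorem 4.1). For independent centered $X_i$ with sum $S$,
$$E[(S^-)^2]\ \ge\ \tfrac12\sum_i E[(X_i^-)^2],$$
and the constant is sharp.
2. *The frontier* (Theorem 4.2). Its squared slope lies between $L$ and $KL$, where $L$ is computed one block at a time and $K\in[2,e]$ is an explicit Poisson constant. Both bounds are sharp. In particular, the slope is finite exactly when an explicit series converges.
3. *Existence* (Theorems 4.3–4.5). When the slope is finite, efficient portfolios of the finite submarkets converge along a subsequence, but the limit may lose expected return. A single number $\gamma$, the premium on remote lotteries, governs the loss. We find the exact condition on a family of distributions that rules it out. With arbitrage-free blocks, the below-target problem is solvable if $\gamma<1$ and unsolvable if $\gamma>1$.

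On the technical side, coercivity gives no control as the dimension grows. We replace it by a comparison of each risk with a two-point risk in third-degree stochastic dominance (Whitmore 1970). Passing from two-point to Poisson variables is an idea of Bentkus (2004); see also Pinelis (2014). There the summands are bounded on one side. Here they are arbitrary, and only their pricing densities are bounded on one side. The single-block quantity is the bound of Hansen and Jagannathan (1991) with positivity, also known as the squared monotone Sharpe ratio (Černý 2020). Černý, Ruf and Schweizer (2025) show that it compounds when independent returns are traded in succession. Our investor must hold them all at once. To our knowledge the three results above are new.

Section 2 sets up the models, and section 3 proves two lemmas. Section 4 contains the main results, which section 5 carries over to other downside risks.

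# 2 Models

There is one period, a riskless security, and finitely or countably many *blocks* of risky securities. Block $i$ has $d_i<\infty$ securities with excess returns $\mu_i+R_i$, where $\mu_i\in\mathbb R^{d_i}$ and $ER_i=0$. Throughout, the vectors $R_1,R_2,\dots$ are independent, each has a finite nonsingular covariance matrix $\Sigma_i$, and not all $\mu_i$ vanish. The joint law within a block is arbitrary. In a strict factor model with traded factors, the factors form one block and each factor-hedged security forms another.

A *portfolio* is a sequence $x=(x_i)$, $x_i\in\mathbb R^{d_i}$, such that
$$\mu(x):=\sum_i x_i'\mu_i\ \text{ converges},\qquad Y(x):=\sum_i x_i'R_i\ \text{ converges in }L^1,\qquad s(x):=E[(Y(x)^-)^2]<\infty .$$
Here $y^-=\max(-y,0)$, and the riskless security absorbs the budget. A portfolio is *finite* if it uses finitely many blocks. For $z>0$ the below-mean model is
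$$\text{minimize } s(x)\quad\text{subject to}\quad \mu(x)=z, \tag{1}$$
and for $b>0$ the below-target model is
$$\text{minimize } E\big[((\mu(x)+Y(x)-b)^-)^2\big]. \tag{2}$$
The *slope* of the frontier is $\Gamma:=\sup\mu(x)/\sqrt{s(x)}$, taken over finite $x\ne0$.

For $t\ge0$ define
$$v_i(t):=\inf\{\operatorname{Var}q:\ q\in L^2(\sigma(R_i)),\ q\ge0,\ Eq=1,\ E[qR_i]=-t\mu_i\}, \tag{3}$$
with $\inf\emptyset=\infty$. Put
$$V(t):=\sum_iv_i(t),\qquad \gamma:=\inf\Big\{m>0:\ \sum_{i>n}v_i(1/m)<\infty\text{ for some }n\Big\}.$$
We shall use four elementary facts.

**(a)** Delete from $x$ finitely many blocks, or all but finitely many, and call the result $\tilde x$. Then $Y(\tilde x)$ is a conditional expectation of $Y(x)$, so $Ef(Y(\tilde x))\le Ef(Y(x))$ for every convex $f\ge0$. Hence $\Gamma$ is also the supremum over all nonzero portfolios, and the infimum in (1) is $z^2/\Gamma^2$.

**(b)** On the first $n$ blocks, $s$ is continuous, positively homogeneous of degree two and positive off the origin. It is therefore coercive, as in Jin, Markowitz and Zhou (2006), and $\mu-s/2$ has a maximizer $x^n$. Put $Z_n:=Y(x^n)^-$, and let $\Gamma_n\uparrow\Gamma$ be the slope of this finite market. Homogeneity and the first-order conditions give
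$$\mu(x^n)=s(x^n)=\Gamma_n^2,\qquad E[Z_nR_i]=-\mu_i\quad(i\le n). \tag{4}$$
By (a), $(x_i^n)'\mu_i\ge0$ for each $i$.

**(c)** If finite, the infimum in (3) is attained, since the feasible set is closed and convex. Mixing $q$ with $1$ gives $v_i(\theta t)\le\theta^2v_i(t)$ for $\theta\in(0,1]$. Applying (4) to block $i$ alone shows that $v_i(t)<\infty$ for small $t$. Thus $\gamma<\infty$ if and only if $V(t)<\infty$ for some $t>0$.

Let $I$ be a finite set of blocks with $v_i(t)<\infty$, and let $Q$ be the product of their minimizers. For $x$ supported on $I$,
$$Q\ge0,\qquad EQ=1,\qquad EQ^2\le\exp\sum_{i\in I}v_i(t),\qquad E[QY(x)]=-t\mu(x). \tag{5}$$
By the Cauchy–Schwarz inequality, $\Gamma^2\le e^{V(t)}/t^2$. So $\gamma<\infty$ implies $\Gamma<\infty$.

**(d)** Suppose $Z\in L^2$, $Z\ge0$, $EZ>0$, and $E[ZR_i]=-t(EZ)\mu_i$ for all $i$ in a set $I$. The variables $E[Z\mid R_i]/EZ$ are feasible in (3) and independent. Bessel's inequality gives
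$$EZ^2\ge(EZ)^2\Big(1+\sum_{i\in I}v_i(t)\Big). \tag{6}$$

**Example 2.1** Let $R_i=B_i-p_i$, where $B_i$ is Bernoulli with parameter $p_i$, and let $\mu_i=g_ip_i$ with $g_i>0$. Then $v_i(t)=t^2g_i^2p_i/(1-p_i)$ if $tg_i\le1$, and $v_i(t)=\infty$ otherwise. If the squared Sharpe ratios $g_i^2p_i/(1-p_i)$ are summable, then $\gamma=\limsup g_i$. Thus $\gamma$ is the expected gain per unit of downside offered by remote lotteries.

# 3 Two Lemmas

For integrable random variables, write $X\succeq\tilde X$ (read: $X$ is riskier) if
$$E[((X-b)^-)^2]\ge E[((\tilde X-b)^-)^2]\qquad\text{for all }b\in\mathbb R .$$
This relation is transitive. Conditioning shows that it is preserved by adding an independent variable to both sides, so independent summands may be replaced one at a time. By Jensen's inequality, $X\succeq E[X\mid\mathcal G]$ for any $\sigma$-field $\mathcal G$, and $X\succeq\theta X$ if $EX=0$ and $\theta\in[0,1]$. We write $N_\lambda$ for a Poisson variable with mean $\lambda$.

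**Lemma 3.1** *Let $X,q\in L^2$ and $v,w>0$ satisfy $EX=0$, $q\ge0$, $Eq=1$, $\operatorname{Var}q\le v$ and $E[qX]\le-w$. Put $c=w/v$. Let $\eta$ equal $-w$ with probability $1/(1+v)$, and $c$ otherwise. Then*
$$X\succeq\eta\succeq c(N_v-v).$$

*Proof.* Both $\eta$ and $\Pi:=c(N_v-v)$ have mean $0$ and variance $cw$, and both are at least $-w$. We have
$$E[((\eta-b)^-)^2]=\begin{cases}0,& b\le-w,\\ (b+w)^2/(1+v),&-w<b<c,\\ b^2+cw,& b\ge c.\end{cases}$$
There is nothing to prove for $b\le-w$.

Let $-w<b<c$. Then
$$b+w\le E[q(b-X)]\le\sqrt{1+v}\,\|(X-b)^-\|_2,$$
which is the first comparison. For $y\ge-w$ we have $(b-y)^+\le\frac{b+w}{c+w}|c-y|$. Since $E(c-\Pi)^2=c(c+w)$ and $c/(c+w)=1/(1+v)$, the second comparison follows.

Let $b\ge c$, and put $Z=b+c(q-1)\ge0$. Then $EZ^2\le b^2+cw\le E[Z(b-X)]$, and the Cauchy–Schwarz inequality gives the first comparison. The second follows from $E(\Pi-b)^2=b^2+cw$. $\square$

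The next lemma splits a sequence of portfolios into a convergent head and a tail that moves off to infinity. It also bounds what the tail can earn.

**Lemma 3.2** *Assume $\gamma<\infty$. Let $x^k$ be finite portfolios with $\sup_ks(x^k)<\infty$ and $(x_i^k)'\mu_i\ge0$ for all $i,k$. Along a subsequence, $x^k$ converges blockwise to a portfolio $x^*$, and there are $n_k\to\infty$ with the following properties. Write $x^k=h^k+y^k$, where $h^k$ consists of the first $n_k$ blocks. Then*

(i) *$Y(h^k)\to Y(x^*)$ in $L^1$, and $\mu(h^k)\to\mu(x^*)$;*

(ii) *$Y(y^k)$ converges in law to an integrable $\zeta$, and $\mu(y^k)$ converges to some $\kappa\ge0$;*

(iii) *$\delta:=-E\zeta\ge0$ and $\kappa\le\gamma\delta$.*

*Proof.* Let $s(x^k)\le r^2$. By (a), every portfolio obtained from $x^k$ by deleting blocks has semivariance at most $r^2$. Its centered return therefore has $L^1$ norm at most $2r$, and its mean lies in $[0,\Gamma r]$. Coercivity in each block and a diagonal argument give $x_i^k\to x_i^*$.

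The martingale $S_n=\sum_{i\le n}(x_i^*)'R_i$ is bounded in $L^1$, so it converges a.s. to an integrable $Y^*$. By independence,
$$E[Y^*\mid R_1,\dots,R_n]=S_n+EY^*.$$
The left side tends to $Y^*$ a.s. and in $L^1$. Hence $EY^*=0$ and $S_n\to Y^*$ in $L^1$. Fatou's lemma gives $s(x^*)\le r^2$. The series $\mu(x^*)$ has nonnegative terms and bounded partial sums, so $x^*$ is a portfolio. Letting $n_k\to\infty$ slowly enough gives (i), and a further subsequence gives (ii).

Put $\zeta_k=Y(y^k)$. The variables $\zeta_k^-$ are bounded in $L^2$, so $E\zeta_k^-\to E\zeta^-$. Since $E\zeta_k=0$, Fatou's lemma for the positive parts gives $E\zeta\le0$.

Fix $m>\gamma$. For large $k$, let $Q_k$ be the density in (5) for $t=1/m$ and the blocks used by $y^k$. Since $\sum_{i>n_k}v_i(t)\to0$, we have $Q_k\to1$ in $L^2$. Hence
$$E[Q_k\zeta_k^-]\to E\zeta^-,\qquad \liminf E[Q_k\zeta_k^+]\ge E\zeta^+ .$$
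By (5), $-\kappa/m=\lim E[Q_k\zeta_k]\ge-\delta$. Now let $m\downarrow\gamma$. $\square$

# 4 Main Results

We begin with the law of diversification.

**Theorem 4.1** *Let $X_1,\dots,X_n$ be independent, centered and square-integrable, with sum $S$. Put $s_i=E[(X_i^-)^2]$ and $u_i=E[(X_i^+)^2]$.*

(i) *If $\epsilon_i$ are independent fair signs, then $S\succeq\sum_i\sqrt{s_i}\,\epsilon_i$. Consequently*
$$\frac12\sum_is_i\ \le\ E[(S^-)^2]\ \le\ \sum_is_i+\frac12\sum_iu_i. \tag{7}$$
*For any $s,u>0$, either bound is approached by families with $\sum s_i\to s$ and $\sum u_i\to u$.*

(ii) *Let $q_i\ge0$ and $V,W>0$ satisfy $Eq_i=1$, $\sum_i\operatorname{Var}q_i\le V$ and $\sum_iE[q_iX_i]\le-W$. Then $S\succeq(W/V)(N_V-V)$.*

*Proof.* (i) We may assume $s_i>0$. Put
$$m=EX_i^-,\qquad k=s_i/m^2-1>0,\qquad \theta=\min(1,k^{-1/2}),\qquad q=1-\theta+\theta X_i^-/m .$$
Then $\operatorname{Var}q=\theta^2k\le1$ and $E[qX_i]=-\theta\sqrt{(1+k)s_i}\le-\sqrt{s_i}$. Lemma 3.1 with $v=1$ and $w=\sqrt{s_i}$ gives $X_i\succeq\sqrt{s_i}\,\epsilon_i$, and the comparison of the sums follows.

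The semivariance of a symmetric variable is half its variance, which gives the lower bound in (7). The upper bound follows by applying the lower bound to $-S$ and subtracting from $\operatorname{Var}S$.

For sharpness, take $n$ copies of $p-B$, where $B$ is Bernoulli with parameter $p$, scaled to have total variance $s$. Their semivariances add up to $(1-p)s$. By the central limit theorem, the semivariance of their sum tends to $s/2$ as $n\to\infty$. Add one independent copy of $\sqrt{u/p}\,(B-p)$. As $p\to0$, its negative part tends to $0$ in $L^2$ and the second moment of its positive part tends to $u$. So the lower bound is approached. Changing signs and exchanging $s$ and $u$ treats the upper bound.

(ii) Let $w_i=-E[q_iX_i]$, $I=\{i:w_i>0\}$ and $W'=\sum_Iw_i\ge W$. Choose $a_i\ge\operatorname{Var}q_i>0$, $i\in I$, with $\sum_Ia_i=V$. Let $N^i$ be independent Poisson variables with means $a_i$, and let $N$ be their sum. Then
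$$S\ \succeq\ \sum_{I}X_i\ \succeq\ \sum_I\frac{w_i}{a_i}(N^i-a_i)\ \succeq\ \frac{W'}{V}(N-V)\ \succeq\ \frac WV(N-V).$$
The second step is Lemma 3.1. The third holds because $E[N^i\mid N]=a_iN/V$. $\square$

**Remark 4.1** If $s(x)\ge\rho\operatorname{Var}Y(x)$ within each block, then (7) gives $s(x)\ge(\rho/2)\operatorname{Var}Y(x)$ on the whole market. So passing from one block to any number of blocks costs at most a factor of two in the coercivity constant. Likewise, if $\Gamma_{(i)}$ is the slope of block $i$ alone, then (7) and the Cauchy–Schwarz inequality give
$$\Gamma^2\le2\sum_i\Gamma_{(i)}^2 .$$
The copies of $p-B$ above, with equal positive means, show that $2$ is optimal.

We turn to the frontier. Put
$$\pi(\lambda):=E[((N_\lambda-\lambda)^-)^2],\qquad K:=\sup_{\lambda>0}\frac{\lambda^2}{(1+\lambda)\pi(\lambda)},\qquad L:=\inf_{t>0}\frac{1+V(t)}{t^2}.$$

**Theorem 4.2** (i) *If $t>0$ and $V=V(t)<\infty$, then every portfolio with $\mu(x)=z>0$ satisfies*
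$$Y(x)\succeq\frac{tz}{V}(N_V-V).$$

(ii) *We have $2\le K\le e$ and*
$$L\le\Gamma^2\le KL .$$
*Neither constant can be improved. In particular, $\Gamma<\infty$ if and only if $\gamma<\infty$.*

*Proof.* For finite $x$, part (i) is Theorem 4.1(ii) with $X_i=x_i'R_i$, the minimizers in (3), and $W=tz$. The general case follows by truncation and (a). Taking $b=0$ gives
$$\Gamma^2\le\frac{V^2}{t^2\pi(V)}\le K\,\frac{1+V}{t^2},$$
which proves the upper bound.

For the lower bound, assume $\Gamma<\infty$. If $m\ge n$, then (4) gives
$$E[Z_mZ_n]\ge-E[Z_mY(x^n)]=\mu(x^n)=\Gamma_n^2 .$$
Thus $\|Z_m-Z_n\|_2^2\le\Gamma_m^2-\Gamma_n^2$, and $Z_n$ converges in $L^2$ to some $Z^*\ge0$ with
$$E[(Z^*)^2]=\Gamma^2,\qquad E[Z^*R_i]=-\mu_i\quad\text{for all }i. \tag{8}$$
Now (6) with $t=1/EZ^*$ gives $\Gamma^2\ge L$. It also gives
$$V(1/EZ^*)<\infty,\qquad \gamma\le EZ^*\le\Gamma. \tag{9}$$

To bound $K$, take $\theta\in(0,1]$ and $Q=(1-\theta)^{N_\lambda}e^{\theta\lambda}$, with $0^0=1$. Then $E[Q(\lambda-N_\lambda)]=\theta\lambda$ and $EQ^2=e^{\theta^2\lambda}$, so $\pi(\lambda)\ge\theta^2\lambda^2e^{-\theta^2\lambda}$. Choosing $\theta=\min(1,\lambda^{-1/2})$ gives
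$$\pi(\lambda)\ge\lambda^2e^{-\lambda}\quad(\lambda\le1),\qquad \pi(\lambda)\ge\lambda/e\quad(\lambda\ge1). \tag{10}$$
Hence $K\le e$. The central limit theorem gives $\pi(\lambda)/\lambda\to1/2$, so $K\ge2$.

For a single block, the Cauchy–Schwarz inequality gives $\Gamma^2\le(1+v_1(t))/t^2$ for every $t$, so $\Gamma^2=L$. Finally, take $n$ securities from Example 2.1 with $g_i=1$ and $p_i=\lambda/n$. As $n\to\infty$ we have $L\to1+\lambda$. One unit of each security has mean $\lambda$, and its semivariance tends to $\pi(\lambda)$. So $K$ cannot be lowered. $\square$

**Remark 4.2** Since $v_i(t)\ge t^2\mu_i'\Sigma_i^{-1}\mu_i$, the condition $\gamma<\infty$ implies Ross's condition that the squared Sharpe ratios be summable. Example 2.1 shows that it is strictly stronger.

The number $\gamma$ is also the limit of the slopes of the markets formed by the blocks $i>n$. Indeed, these slopes are at least $\gamma$ by (9), and their upper limit is at most $\gamma$ by (c). In the mean–variance model, the corresponding limit is zero whenever the slope is finite.

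The next theorem describes the limit of the efficient portfolios $x^n$ in (b).

**Theorem 4.3** *Assume $\Gamma<\infty$. There are a portfolio $x^*$ and a constant $\delta\ge0$ such that, along a subsequence, $x^n\to x^*$ blockwise and*
$$Y(x^n)\to Y(x^*)-\delta\ \text{ in probability},\qquad \mu(x^*)=\Gamma^2-\gamma\delta .$$

(i) *If $\delta=0$, then $zx^*/\Gamma^2$ solves (1).*

(ii) *If $\delta>0$, then $EZ^*=\gamma$. Hence (1) has a solution if $\gamma=0$, and also if $\gamma>0$ and $V(1/\gamma)=\infty$.*

(iii) *If every $R_i$ has a density, then (1) has a solution if and only if $\delta=0$.*

*Proof.* Apply Lemma 3.2 to a sequence of the $x^n$, and write $Y^*=Y(x^*)$. The pair
$$\big(Y(h^k),\ E[Z^*\mid R_1,\dots,R_{n_k}]\big)$$
is independent of $Y(y^k)$ and tends to $(Y^*,Z^*)$ in probability. Also, $(Y(h^k)+Y(y^k))^-\to Z^*$ in $L^2$. Passing to the limit in law gives $Z^*=(Y^*+\zeta)^-$ a.s., with $\zeta$ independent of $(Y^*,Z^*)$.

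The event $\{Z^*>0\}$ has positive probability. On this event, $\zeta=-Z^*-Y^*$ is a function of variables of which it is independent. So $\zeta$ is the constant $-\delta$. This proves the convergence in probability and shows that
$$Z^*=(Y^*-\delta)^-. \tag{11}$$

Let $x$ be any portfolio, and let $S_n$ be the partial sums of $Y(x)$. Doob's inequality gives $\sup_nS_n^-\in L^2$. By (8) and Fatou's lemma,
$$\mu(x)=-\lim_nE[Z^*S_n]\le-E[Z^*Y(x)]. \tag{12}$$
For $x=x^*$, the right side equals $\Gamma^2-\delta EZ^*$ by (11). Using (4), Lemma 3.2(iii) and (9), we obtain
$$\Gamma^2=\mu(x^*)+\kappa\le\Gamma^2-\delta EZ^*+\gamma\delta\le\Gamma^2 .$$
Equality must hold throughout. Therefore $\mu(x^*)=\Gamma^2-\gamma\delta$ and $\delta(EZ^*-\gamma)=0$.

If $\delta=0$, then $\mu(x^*)=s(x^*)=\Gamma^2$, which proves (i). Part (ii) follows from (9) and $EZ^*>0$.

For (iii), let $x$ solve (1), scaled so that $\mu(x)=s(x)=\Gamma^2$. By (12), $\Gamma^2\le E[Z^*Y(x)^-]\le\Gamma^2$, which forces $Y(x)^-=Z^*$. Thus $Y(x)-Y^*=-\delta$ on $\{Z^*>0\}$. If $x\ne x^*$, this difference has an independent summand with a density, so it has no atom. Hence $x=x^*$ and $\delta=0$. $\square$

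We now determine which distributions make existence independent of the expected returns. The relevant condition is a one-sided relative of the stochastic compactness condition of Feller (1967). We say that a centered variable $X$ satisfies $(F_C)$ if
$$a\,E[X1_{\{X>a\}}]\le C\,E[X^21_{\{X\le a\}}]\qquad\text{for all }a>0. \tag{$F_C$}$$
The condition is invariant under positive scaling. It holds with $C=1/\rho$ whenever $E[(X^-)^2]\ge\rho EX^2$. By coercivity, the portfolios of any finite number of blocks therefore satisfy it with a common constant.

**Theorem 4.4** (i) *Suppose all the variables $y'R_i$, $y\in\mathbb R^{d_i}$, $i\ge1$, satisfy $(F_C)$ with one constant $C$. Then $\{Y(x):x\text{ finite},\ s(x)\le r^2\}$ is uniformly integrable for every $r>0$. If also $\Gamma<\infty$, then (1) has a solution.*

(ii) *Let $\mathcal P$ be a family of nondegenerate centered laws on $\mathbb R$ with finite variances. The following are equivalent.*

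- *There is $C$ such that $X$ and $-X$ satisfy $(F_C)$ whenever the law of $X$ belongs to $\mathcal P$.*
- *Problem (1) has a solution in every market with $\Gamma<\infty$ in which all but finitely many blocks are single securities whose centered returns have laws in $\mathcal P$.*

*Proof.* (i) Let $x\ne0$ be finite with $s(x)\le r^2$. Put $X_i=x_i'R_i$ and
$$H(a)=\sum_iE\big[X_i^2-((X_i-a)^+)^2\big],\qquad\text{so that}\qquad H'(a)=2\sum_iE(X_i-a)^+ .$$

We first bound $H(r)$. Let $w_i=E[X_i(X_i\wedge r)]$ and $W=\sum_i w_i$. Then $H(r)\le2W$ and $\operatorname{Var}(X_i\wedge r)\le w_i$. Since $EX_i^-\le r$, the variables
$$q_i=1-\frac{X_i\wedge r-E(X_i\wedge r)}{2r}$$
are nonnegative. They satisfy $E[q_iX_i]=-w_i/(2r)$ and $\operatorname{Var}q_i\le w_i/(4r^2)$. Theorem 4.1(ii) gives $Y(x)\succeq2r(N_\lambda-\lambda)$ with $\lambda=W/(4r^2)$. Hence $\pi(\lambda)\le1/4$, and (10) forces $\lambda<1$. Thus $H(r)\le8r^2$.

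By $(F_C)$,
$$H(a)\ge\sum_iE[X_i^21_{\{X_i\le a\}}]+aH'(a)\ge\Big(\frac1{2C}+1\Big)aH'(a).$$
With $\theta=2C/(2C+1)<1$, it follows that $H(a)\le8r^2(a/r)^\theta$ for $a\ge r$.

Split each $X_i$ into $X_i\wedge a$ and $(X_i-a)^+$, and center both pieces. This writes $Y(x)$ as the sum of two variables. The first has variance at most $H(a)$. The second has $L^1$ norm at most $H'(a)\le8r(a/r)^{\theta-1}$, which tends to zero as $a\to\infty$ uniformly in $x$. Uniform integrability follows. It implies $\delta=0$ in Lemma 3.2, so Theorem 4.3(i) applies.

(ii) The first statement implies the second by (i). Suppose the first statement fails. We construct a market with finite slope and no solution.

*Step 1: lotteries.* There are multiples $X$, positive or negative, of variables with laws in $\mathcal P$ for which
$$A=E[X^21_{\{X\le1\}}],\qquad B=E[X1_{\{X>1\}}]$$
have an arbitrarily small ratio $\varepsilon=A/B<1$. Since $B\le EX^-\le\sqrt A$, we have $B\le\varepsilon$. Put $N=\lceil\sqrt\varepsilon/B\rceil$, so that $\sqrt\varepsilon\le NB\le2\sqrt\varepsilon$.

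Let $U$ be the sum of $N$ independent copies of $X$, divided by $NB$. Write $U=J+T-1$, where $J\ge0$ collects the terms with $X>1$. Then $EJ=1$, $ET=0$, and
$$ET^2\le\frac{NA}{(NB)^2}\le\sqrt\varepsilon,\qquad P(J>0)\le NB\le2\sqrt\varepsilon .$$
Since $|U^--1|\le|T|+1_{\{J>0\}}$, the norm $\|U^--1\|_2$ can be made arbitrarily small.

*Step 2: the market.* Take independent groups of securities as in Step 1, whose portfolios $U_k$ satisfy
$$\|U_k^--1\|_2\le\eta_k:=20^{-k}.$$
Give the securities in group $k$ a common mean, chosen so that the portfolio $U_k$ earns $m_k=1-2^{-k}$. Conditioning on $(U_k)_{k\ge1}$ equalizes the positions within each group. This preserves the mean and does not increase the semivariance. It therefore suffices to consider the market whose securities are the $m_k+U_k$.

In (3), use $q=1-\theta+\theta U_k^-/EU_k^-$ with $\theta=m_kEU_k^-/(2E[(U_k^-)^2])\le1$. This gives $v_k(1/2)\le4\eta_k^2$, and Theorem 4.2 yields $\Gamma<4$.

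*Step 3: no solution.* Suppose that $x$ solves (1), scaled so that $\mu(x)=s(x)=\Gamma^2$. Then $x$ maximizes $\mu-s/2$. With $Z=Y(x)^-$, we have $E[ZU_k]=-m_k$, and $x_k\ge0$ by (a). Therefore
$$\big|E[ZU_k^+]-(EZ-m_k)\big|=\big|E[Z(U_k^--1)]\big|\le4\eta_k .$$
Letting $k\to\infty$ gives $EZ\ge1$. Consequently $E[ZU_k^+]\ge2^{-k}-4\eta_k\ge2^{-k-1}$.

The variable $Y_k=Y(x)-x_kU_k$ is independent of $U_k$ and has semivariance at most $16$. On $\{U_k>0\}$,
$$x_kU_kZ\le x_kU_k\,(Y_k^--x_kU_k)^+\le(Y_k^-)^2/4 .$$
Since $P(U_k>0)\le\eta_k^2$, we get $x_kE[ZU_k^+]\le4\eta_k^2$, and so $x_k\le8\cdot200^{-k}$. But then
$$EZ\le\sum_kx_kEU_k^-\le16/199<1,$$
a contradiction. $\square$

For the below-target model we need the following assumption.

**Assumption (A)** Each block is arbitrage-free: $P(y'(\mu_i+R_i)<0)>0$ for all $i$ and all $y\ne0$.

**Theorem 4.5** *Let Assumption (A) hold.*

(i) *If $V(1)=\infty$, and in particular if $\gamma>1$, then the infimum in (2) is zero and is not attained.*

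(ii) *If $\gamma<1$, then (2) has a solution.*

*Proof.* (i) By independence, the first $n$ blocks admit no arbitrage. Theorem 4.2 of Jin, Markowitz and Zhou (2006) states that the below-target problem is solvable in any arbitrage-free market with finitely many securities of finite variance. Let $Z$ be the shortfall below $b$ of such a solution. It is not a.s. zero, and the first-order conditions give $E[Z(\mu_i+R_i)]=0$ for $i\le n$. Hence $EZ^2=bEZ$, and (6) yields
$$EZ^2\le b^2\Big/\Big(1+\sum_{i\le n}v_i(1)\Big)\to0 .$$

Now take any portfolio. For large $n$, the payoff of its blocks $i>n$ is below $b$ with positive probability. The payoff of each remaining block is nonpositive with positive probability. By independence, the portfolio's risk is positive.

(ii) The vectors $E[qR_i]$, with $q\in L^2(\sigma(R_i))$, $q\ge0$ and $Eq=1$, form a convex set. This set contains $-\mu_i$ in its interior, since otherwise a separating vector would violate Assumption (A). Together with $\gamma<1$, this gives $V(t)<\infty$ for some $t>1$.

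Let $f(y)=(y^-)^2$, and let $\ell$ be the infimum in (2). Truncate the members of a minimizing sequence and then delete their blocks with negative means. By (a) and the monotonicity of $f$, this gives finite portfolios $x^k$ with $(x_i^k)'\mu_i\ge0$, and numbers $b_k\to b$, such that
$$\limsup_kEf(\mu(x^k)+Y(x^k)-b_k)\le\ell .$$
By (5),
$$b_k+(t-1)\mu(x^k)\le e^{V(t)/2}\,\|(\mu(x^k)+Y(x^k)-b_k)^-\|_2 .$$
So $\mu(x^k)$ is bounded, and then so is $s(x^k)$.

Apply Lemma 3.2, and take $\zeta$ independent of $Y(x^*)$. Write $X^*=\mu(x^*)+Y(x^*)$. Fatou's lemma and Jensen's inequality give
$$\ell\ge Ef(X^*+\kappa+\zeta-b)\ge Ef(X^*+\kappa-\delta-b)\ge Ef(X^*-b).$$
The last step uses $\kappa\le\gamma\delta\le\delta$. $\square$

**Remark 4.3** With finitely many securities, the below-mean model needs no assumption and the below-target model needs absence of arbitrage. With infinitely many, the below-mean model can be the one that fails. Divide all the means in the proof of Theorem 4.4(ii) by $4$. Problem (1) remains unsolvable, and now $\gamma\le\Gamma<1$. An arbitrage would have $Y(x)^-\le\mu(x)$ and hence give $\Gamma\ge1$, so Assumption (A) holds. Problem (2) is therefore solvable.

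Theorem 4.5 does not decide the boundary case in which $\gamma=1$ and $V(1)<\infty$.

# 5 Extensions to General Downside Risk

For $p>2$,
$$(y^-)^p=\tfrac12p(p-1)(p-2)\int_{-\infty}^0((y-b)^-)^2\,|b|^{p-3}\,db .$$
The comparisons in Theorems 4.1 and 4.2 thus apply to every lower partial moment of order $p\ge2$, at every target. For example, under the hypotheses of Theorem 4.2(i),
$$E[(Y(x)^-)^p]\ge\big(tz/V\big)^p\,E[((N_V-V)^-)^p].$$
The Bernoulli markets used in the proof of that theorem approach equality for all such $p$.

The existence results extend further. Let $f:\mathbb R\to[0,\infty)$ be convex, vanish on $[0,\infty)$, and satisfy $\liminf_{y\to-\infty}f(y)/y^2>0$. Such a function is nonincreasing. Consider the problems
$$\text{minimize } Ef(Y(x))\quad\text{subject to}\quad\mu(x)=z, \tag{13}$$
$$\text{minimize } Ef(\mu(x)+Y(x)-b). \tag{14}$$

**Theorem 5.1** (i) *Suppose either that $\gamma=0$, or that $\gamma<\infty$ and the uniform tail condition of Theorem 4.4(i) holds. Then (13) has a solution whenever its infimum is finite.*

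(ii) *Under Assumption (A) and $\gamma<1$, problem (14) has a solution.*

*Proof.* (i) Let $\ell$ be the infimum. Truncate a minimizing sequence and delete its blocks with negative means. This gives finite $x^k$ with
$$\liminf\mu(x^k)\ge z,\qquad \limsup Ef(Y(x^k))\le\ell .$$
The growth of $f$ bounds $s(x^k)$, so Lemma 3.2 applies. Either hypothesis gives $\gamma\delta=0$, hence $\kappa=0$ and $\mu(x^*)\ge z$. With $\zeta$ independent of $Y(x^*)$,
$$\ell\ge Ef(Y(x^*)+\zeta)\ge Ef(Y(x^*)-\delta)\ge Ef(Y(x^*)).$$
Multiplying $x^*$ by $z/\mu(x^*)\le1$ makes it feasible. By convexity and $f(0)=0$, this does not increase its risk.

(ii) The proof of Theorem 4.5(ii) used only that $f$ is nonnegative, convex and nonincreasing, and that a bound on the risk bounds the shortfall in $L^2$. All of these hold here. $\square$

## References

BENTKUS, V. (2004): On Hoeffding's Inequalities, *Ann. Probab.* 32, 1650–1673.

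CARASSUS, L., AND M. RÁSONYI (2020): Risk-Neutral Pricing for Arbitrage Pricing Theory, *J. Optim. Theory Appl.* 186, 248–263.

ČERNÝ, A. (2020): Semimartingale Theory of Monotone Mean–Variance Portfolio Allocation, *Math. Finance* 30, 1168–1178.

ČERNÝ, A., J. RUF, AND M. SCHWEIZER (2025): Dynamically Optimal Portfolios for Monotone Mean–Variance Preferences, arXiv:2503.08272.

CESARONE, F., M. CORRADINI, AND N. GIUNTA (2026): Semivariance and Semivolatility in Portfolio Selection: A Unified Framework for Downside-Risk Portfolio Models, arXiv:2611.32638.

CHAMBERLAIN, G., AND M. ROTHSCHILD (1983): Arbitrage, Factor Structure, and Mean–Variance Analysis on Large Asset Markets, *Econometrica* 51, 1281–1304.

FELLER, W. (1967): On Regular Variation and Local Limit Theorems, *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* II(1), 373–388.

HANSEN, L.P., AND R. JAGANNATHAN (1991): Implications of Security Market Data for Models of Dynamic Economies, *J. Political Econ.* 99, 225–262.

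HERDEGEN, M., AND N. KHAN (2022): Mean-ρ Portfolio Selection and ρ-Arbitrage for Coherent Risk Measures, *Math. Finance* 32, 226–272.

JIN, H., H. MARKOWITZ, AND X.Y. ZHOU (2006): A Note on Semivariance, *Math. Finance* 16, 53–61.

JIN, H., J.A. YAN, AND X.Y. ZHOU (2005): Continuous-Time Mean–Risk Portfolio Selection, *Ann. Inst. H. Poincaré Probab. Statist.* 41, 559–580.

MARKOWITZ, H. (1959): *Portfolio Selection: Efficient Diversification of Investments*, New York: John Wiley & Sons.

PINELIS, I. (2014): On the Bennett–Hoeffding Inequality, *Ann. Inst. H. Poincaré Probab. Statist.* 50, 15–27.

RÁSONYI, M. (2017): Maximizing Expected Utility in the Arbitrage Pricing Model, *J. Math. Anal. Appl.* 454, 127–143.

ROSS, S.A. (1976): The Arbitrage Theory of Capital Asset Pricing, *J. Econ. Theory* 13, 341–360.

WHITMORE, G.A. (1970): Third-Degree Stochastic Dominance, *Amer. Econ. Rev.* 60, 457–458.
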